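# Random Masking Is Near-Optimal: A Compression Law for Pipeline-Parallel Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Pipeline-parallel training over slow links must compress the activations that cross stage boundaries. Random masking has been reported to work for fine-tuning, yet compression errors are believed to compound with depth. We determine the worst-case limit over all protocols with a fixed per-token budget. Take a pipeline of width $H$ with $r$ trainable parameters and norm-bounded polynomial stages, and let each stage send $B\le H$ bits per token. For small $\varepsilon$, the number of tokens needed to minimize a convex objective to accuracy $\varepsilon$ is

$$\frac1{\varepsilon^2}\left(1+\frac{\min(r,H)}{H}\Big(\frac HB\Big)^{\kappa}\right),$$

up to a factor $\log^2H$ and a degree-dependent constant factor in $B$. Here $\kappa$ is the sum, over the boundaries, of the degree of the network downstream of each. Rotated random masks attain the bound, with one forward and one backward pass and exactly unbiased gradients. The lower bound holds for every choice of stage degrees and for all interactive protocols, biased or not.

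## 1 Introduction

Pipeline parallelism (PP) lets small devices train a model that none of them can hold. Every token then carries an activation forward and a gradient backward across each boundary. Over Internet links this traffic sets the training speed.

Ramasinghe et al. [1] reduce it by dropping a random 95% of each activation, supported by occasional unmasked *anchor* passes. They argue that random masks are preferable to top-$K$, that errors accumulate across boundaries, and that fine-tuning tolerates compression because it is low-dimensional. Their convergence theorem assumes unbiased masked gradients, which holds only to first order. For the loss $w\|h\|^2$, masking $h$ with probability $p$ and rescaling multiplies the expected gradient by $1/(1-p)$.

Behind these arguments lies a question that no analysis of one compressor can answer: *how far can a pipeline be compressed at all?* Accumulation might be a defect of present methods. A better encoder, or a few rounds of negotiation between stages, might remove it. Looking at one boundary does not settle this. With linear stages and one trainable parameter, the two sides of any boundary need only estimate an inner product, and that cost does not grow with the width.

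We answer the question for polynomial stages by treating all boundaries together. Our contributions are:

- **An unbiased masked pipeline.** A shared rotation and independently masked copies give exactly unbiased gradients through nonlinear stages, with an explicit variance bound in every direction (Theorem 1).
- **A matching lower bound.** No protocol with the same per-token budget does substantially better, whatever its encoders, rounds or bias (Theorems 2 and 3). Exponential accumulation in depth is therefore unavoidable at such a budget. This is the main result.
- **A threshold for adaptation.** Compression costs no extra tokens up to a ratio $H/B$ of about $(H/r)^{1/\kappa}$, and no further. This ratio grows with the width when $r\ll H$ and disappears when $r\ge H$.

## 2 Related Works

**Pipeline compression.** Convergence guarantees exist for methods that revisit samples [3, 4]. Error bounds that grow exponentially with depth appear in [2, 4], and the bias caused by nonlinear layers is studied in [5]. These works analyze particular schemes. We know of no earlier lower bound on accumulation that holds for arbitrary protocols.

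**Unbiased sketches.** Our upper bound assembles known tools: random rotation [6], stochastic rounding [7], independent copies for polynomials [8], and sketches arranged in a tree [9]. A variance of the same shape arises in the classical simulation of quantum queries [10]. The use of Hessian effective rank in Corollary 1 follows [11].

**Communication lower bounds.** Per-sample budgets are the standard model in information-constrained estimation and optimization [12, 13]. The case $\kappa=r=1$ is correlation estimation, solved in [14]. Our key lemma builds on the two-party martingale argument of Girish, Sinha, Tal and Wu [15], from whom we take the idea of adding messages that keep conditional covariances small. We extend it to many parties holding tensors of any order.

For $r=1$, bounding each transcript separately shows only $B\gtrsim H^{1-2/(\kappa+1)}$. At $\kappa=2$ this is the exponent $1/3$ that Klartag and Regev [16] obtain for the vector-in-subspace problem. We reach the optimal exponent $1-1/\kappa$ for unbiased and for high-accuracy estimation. That exponent was known in the more restrictive query model [17].

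## 3 Methodology

### 3.1 Pipelines and Protocols

Stages $0,\dots,Y$ are separated by $Y\ge1$ boundaries. On a token $\xi$ they compute

$$h_1=\phi_0(w_0;\xi),\qquad h_{s+1}=\phi_s(h_s,w_s;\xi),\qquad \ell=\phi_Y(h_Y,w_Y;\xi),$$

where $h_s\in\mathbb R^H$ and $w=(w_0,\dots,w_Y)\in\mathbb R^r$. A stage knows only its own parameters and its own map for the token. The objective is $F(w)=\mathbb E_\xi\,\ell$.

**Assumption 1 (Bounded polynomial stages).** For $s\ge1$, the map $\phi_s$ is a polynomial in $h$ of degree at most $d_s$, where $d_s\ge1$. We put $d_0=0$. For every $s$, every $\|h\|\le1$ and every unit direction $a$ in parameter space,

$$\|\phi_s\|\le1,\qquad \|\partial_a\phi_s\|\le1 .$$

Also $\|\nabla_w\ell\|\le1$. These bounds hold throughout the parameter domain.

Norms are Euclidean, so dense weight matrices of bounded spectral norm are allowed. Define

$$k_s=d_sd_{s+1}\cdots d_Y,\qquad k=k_1,\qquad \kappa=\sum_{s=1}^Yk_s .$$

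Linear stages have $\kappa=Y$ with a linear loss and $\kappa=2Y$ with a quadratic loss.

**Protocols.** In a *$B$-bit protocol* the stages share random coins and write on a common board, whose contents determine who writes next. Any number of rounds is allowed, but each stage writes at most $B$ bits for the token. Each stage then outputs its block of an estimate $\hat g$. The protocol is *unbiased* if $\mathbb E\hat g=\nabla_w\ell$ on every pipeline satisfying Assumption 1. The board only strengthens our lower bounds, since our own protocol uses neighbouring links alone.

Throughout, $\log$ is to base 2, $H\ge2$, and

$$C_0\,\kappa\log^2H\le B\le H$$

for a large absolute constant $C_0$. The letter $C$ denotes a quantity that depends only on $k$, and at most polynomially.

### 3.2 A Masked Channel

Put $K=\lfloor B/(10k)\rfloor$ and $t=H/K$. To transmit $u\in\mathbb R^H$, the shared coins select a Haar-random orthogonal matrix $R$ and a uniform set $S$ of $K$ coordinates. Neither needs to be sent.

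The sender forms $z=t\,(Ru)_S$. Let $\lambda$ be the least power of two that is at least $\max(1,\|z\|)$. Each entry of $z$ is rounded, independently and without bias, to a neighbouring multiple of $\lambda/\sqrt K$. The receiver pads the result with zeros and applies $R^\top$. We call the outcome $Q(u)$.

### 3.3 Removing the Bias of Nonlinear Stages

Bias arises when the same noise is multiplied by itself. Write a stage of degree $d$ as $\phi(h)=\sum_{j=0}^dT_j(h,\dots,h)$, with $T_j$ symmetric and $j$-linear. Its *lift* is

$$\bar\phi(u_1,\dots,u_d)=\sum_{j=0}^dT_j(u_1,\dots,u_j).$$

The lift is affine in each argument and equals $\phi(h)$ when all arguments equal $h$. Independent unbiased inputs therefore give an unbiased output.

### 3.4 End-to-End Procedure

Unroll the pipeline into a tree. The root is a copy of $\bar\phi_Y$, and each node of stage $s$ has $d_s$ children of stage $s-1$. Exactly $k_s$ edges cross boundary $s$, so the tree has $\kappa$ edges and $\kappa+1$ nodes.

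Run one forward and one backward pass on this tree, sending every message through $Q$. Distinct edges use independent coins. As with the in-graph masks of [1], both directions of an edge use the same $R$ and $S$. Each stage adds up the parameter gradients of its nodes.

## 4 Convergence Analysis and Lower Bounds

The bounds are governed by

$$\Gamma=\frac{\min(r,H)}{H}\Big(\frac HB\Big)^\kappa .$$

**Theorem 1 (Masking).** *The procedure of Section 3.4 is an unbiased $B$-bit protocol. For every token,*

$$\operatorname{Cov}(\hat g)\preceq\frac{C^\kappa}{H}\Big(\frac HB\Big)^\kappa I,\qquad \mathbb E\|\hat g\|^2\le1+C^\kappa\,\Gamma .$$

**Corollary 1 (Convergence).** *Run SGD with this estimator on $n$ independent tokens.*

*(a) If $F$ is convex on the unit ball, projected SGD with averaging has expected excess loss at most $\varepsilon$ once $n\ge(1+C^\kappa\Gamma)/\varepsilon^2$.*

*(b) Let $F$ be possibly nonconvex on $\mathbb R^r$, with initial suboptimality at most $\Delta$. Suppose $\nabla^2F\preceq\mathbf L$ for a matrix $0\preceq\mathbf L\preceq LI$ with $\operatorname{tr}\mathbf L\le\rho L$. Then the iterates satisfy*

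$$\frac1n\sum_{i<n}\mathbb E\|\nabla F(w^{(i)})\|^2\le\sqrt{\frac{2L\Delta V}{n}},\qquad V=1+C^\kappa\frac\rho H\Big(\frac HB\Big)^\kappa .$$

In part (b) the effective rank $\rho$ replaces the parameter count, so all weights may be trained.

**Theorem 2 (Optimality among unbiased protocols).** *Fix any degrees $d_1,\dots,d_Y$ and any $r\ge1$. Every unbiased $B$-bit protocol has, on some pipeline satisfying Assumption 1,*

$$\mathbb E\|\hat g\|^2\ge\frac{C^{-\kappa}\,\Gamma}{\log^2H}.$$

The next theorem drops unbiasedness and allows any optimizer. It holds already when only the last stage is trained. A *learner* processes independent tokens one at a time.

- On $n$ tokens it runs $B$-bit protocols. Each protocol may depend on all earlier transcripts and on everything the last stage saw on earlier tokens. The other stages keep no private record of earlier tokens.
- On $m$ further *anchor* tokens, all stage maps are disclosed to everyone without delay.

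The last stage finally outputs $\hat w$ in the unit ball. Masking, top-$K$, quantization and low-rank coding of the current token all fit this description, as does the method of Corollary 1(a).

**Theorem 3 (Optimality among learners).** *Fix any degrees, any $r\ge1$ and $0<\varepsilon\le C^{-\kappa}/H$. Suppose a learner has expected excess loss at most $\varepsilon$ whenever Assumption 1 holds and $\ell$ is linear in $w$. Then*

$$n\Big(\frac BH\Big)^\kappa\log^2H+m\;\ge\;C^{-\kappa}\,\frac{\min(r,H)}{H\,\varepsilon^2}.$$

**Reading the bounds.** Even uncompressed training needs $\Omega(\varepsilon^{-2})$ tokens [18]. Without anchors, the optimal token count is therefore $(1+\Gamma)/\varepsilon^2$, up to a factor $C^\kappa\log^2H$. Three consequences follow.

*Width helps.* For $r\le H$, the largest ratio $H/B$ that preserves the uncompressed token count is $(H/r)^{1/\kappa}$, up to a factor $C(\log H)^{2/\kappa}$ and within our range of $B$.

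*Depth hurts every method.* For linear stages and a linear or quadratic loss, $C$ is absolute. At any fixed ratio above an absolute constant, the token count grows exponentially in $Y$.

*Anchors do not rescue high-dimensional training.* Let $r\ge H$ and fix the degrees and depth. Either the anchor tokens alone number $\Omega(\varepsilon^{-2})$, the order required by uncompressed training, or the compressed tokens pay the full factor $(H/B)^\kappa/\log^2H$.

Appendix A proves the upper bounds and Appendix B proves the lower bounds.

## 5 Conclusion

For bounded polynomial stages, one expression gives the cost of a per-token communication budget in terms of width, depth, degree and adaptation dimension. Random masking attains it once activations are rotated and nonlinear stages receive independent copies. Other encoders and extra rounds cannot change the exponent. A better exponent must come from further structure in the model, such as the low-rank activations imposed in [2], or from leaving the per-token model.

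## Limitations

The upper bound requires polynomial stages. The constants are too large to give predictions at the widths used in [1].

The hard instances of Theorem 3 have stage maps that vary with the token. Some such feature is needed, because with fixed maps and unlimited memory the stages could gradually exchange their weights.

Budgets are per token. We do not determine the optimum when bits are pooled across tokens, and the anchor term of Theorem 3 is not claimed to be tight for $r\ll H$. That theorem also needs $\varepsilon\lesssim1/H$, so it does not settle the constant-accuracy problem of [16].

## A Analysis of the Masked Pipeline

### A.1 Supporting lemmas

Write $[u]=(1+\|u\|^2)^{1/2}$.

**Lemma 1 (Channel).** *For every $u$,*

$$\mathbb EQ(u)=u,\qquad \operatorname{Cov}Q(u)\preceq\frac{6t}{H}[u]^2I,\qquad \mathbb E\,[Q(u)]^2\le7t\,[u]^2 .$$

*Proof.* Given $R$, both the masking and the rounding are unbiased. Fix a unit vector $v$. Since $\mathbb E(Ru)_i^4\le3\|u\|^4/H^2$, Cauchy–Schwarz gives

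$$\mathbb E\,(Ru)_i^2(Rv)_j^2\le3\|u\|^2/H^2\quad\text{for all }i,j. \tag{1}$$

Before rounding, $\langle v,Q(u)\rangle$ equals $t\sum_{i\in S}(Ru)_i(Rv)_i$. Sampling without replacement has no more variance than sampling with replacement. The variance given $R$ is therefore at most $t\sum_i(Ru)_i^2(Rv)_i^2$, whose mean is at most $3\|u\|^2/K$.

Rounding adds variance at most $\lambda^2/(4K)\le(1+\|z\|^2)/K$ to each retained entry. By (1), its contribution in direction $v$ is at most

$$\frac1K\,\mathbb E\big((1+\|z\|^2)\,\|(Rv)_S\|^2\big)\le\frac{1+3\|u\|^2}{K}.$$

The two contributions sum to at most $6[u]^2/K$, which is the covariance bound. Taking the trace gives the last claim. ∎

**Lemma 2 (Lift).** *Let $\phi$ have degree at most $d$ and norm at most 1 on the unit ball. Then the operator norms of its multilinear parts satisfy $\sum_j\|T_j\|\le5^d$.*

*Proof.* For unit vectors $h$ and $v$, the polynomial $x\mapsto\langle v,\phi(xh)\rangle$ is bounded by 1 on $[-1,1]$. By Bernstein's growth inequality it is bounded by $(1+\sqrt2)^d$ on the complex unit disc. By Cauchy's estimate, so is each coefficient $\langle v,T_j(h,\dots,h)\rangle$. A symmetric multilinear form on Euclidean space attains its norm on the diagonal [19]. Hence $\sum_j\|T_j\|\le(d+1)(1+\sqrt2)^d\le5^d$. ∎

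### A.2 Proof of Theorem 1

**Part 1: the local computations.** A node with inputs $u_1,\dots,u_d$ and backward input $\delta$ computes three kinds of quantity:

- the forward message $\bar\phi(u_1,\dots,u_d)$;
- the backward message $(\partial_{u_j}\bar\phi)^\top\delta$ for child $j$, which does not involve $u_j$;
- its parameter gradient $(\partial_w\bar\phi)^\top\delta$.

At the root, $\delta=1$. Each quantity is a multi-affine function $f$ of messages $x_i$ received from distinct neighbours. Lemma 2, applied to $\phi$ and to $\partial_a\phi$, gives

$$\|f\|\le5^d\prod_i[x_i],\qquad \|\partial_{x_j}f\|_{\rm op}\le5^d\prod_{i\ne j}[x_i]. \tag{2}$$

An outgoing message never uses the message that arrived on the same edge. By induction, a received message depends only on the coins of its edge and of the edges on its sender's side. The arguments of $f$ are therefore independent, and each channel input is independent of that channel's coins.

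It follows that every message and every node gradient has its exact value as its mean. The exact node gradients sum to $\nabla_w\ell$ by the chain rule, so $\hat g$ is unbiased.

**Part 2: second moments.** For a received message $x$, let $e(x)$ count its edge together with the edges on the sender's side. Let $\mathcal M(x)$ be $(7t)^{e(x)}$ times the product of $2\cdot25^{d}$ over the nodes on that side, each with its own degree $d$. We claim

$$\mathbb E\,[x]^2\le\mathcal M(x),\qquad \operatorname{Cov}x\preceq\frac{e(x)}H\,\mathcal M(x)\,I .$$

Assume this for the arguments of $f$, and put $\mathcal M'=2\cdot25^d\prod_i\mathcal M(x_i)$. By (2) and the Efron–Stein inequality,

$$\mathbb E\,[f]^2\le\mathcal M',\qquad \operatorname{Cov}f\preceq\frac{\sum_ie(x_i)}{H}\,\mathcal M'I. \tag{3}$$

By Lemma 1, the channel multiplies the first bound by $7t$ and adds at most $(6t/H)\mathcal M'I$ to the second. This proves the claim.

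For a node gradient, (3) holds with $\sum_ie(x_i)=\kappa$ and $\mathcal M'=2(350t)^\kappa$, because the node degrees sum to $\kappa$. Adding the $\kappa+1$ node gradients gives

$$\operatorname{Cov}\hat g\preceq(\kappa+1)^2\frac\kappa H\mathcal M'I,\qquad \operatorname{tr}\operatorname{Cov}\hat g\le(\kappa+1)^2\mathcal M'\min\Big(1,\frac{\kappa r}H\Big).$$

Both bounds of the theorem follow from $t\le20kH/B$ and $\|\nabla_w\ell\|\le1$.

**Part 3: bits.** The rounded vector is $\lambda/\sqrt K$ times an integer vector of $\ell_1$ norm at most $2K$. Signs and unary magnitudes take at most $4K$ bits.

We always have $[Q(u)]\le4H[u]$, so (2) gives $\log\lambda=O(\kappa\log H)$. This integer fits in $K$ further bits when $C_0$ is large. A stage sends at most $2k$ messages, hence at most $10kK\le B$ bits. ∎

### A.3 Proof of Corollary 1

Part (a) is the standard bound for projected SGD on the unit ball [18]: unbiased gradients with second moment at most $G^2$ give expected excess loss at most $G/\sqrt n$.

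For (b), Theorem 1 gives

$$\mathbb E\,\hat g^\top\mathbf L\hat g\le L+\mathbb E_\xi\operatorname{tr}(\mathbf L\operatorname{Cov}\hat g)\le LV .$$

A step of size $\gamma$ thus lowers $\mathbb EF$ by at least $\gamma\,\mathbb E\|\nabla F\|^2-\gamma^2LV/2$. Sum over the steps and take $\gamma=\sqrt{2\Delta/(nLV)}$. ∎

## B Why No Other Protocol Does Better

### B.1 Setup

Put $N=\lfloor H/k\rfloor$ and $r'=\min(r,N)$. All parameters belong to the last stage, and only $r'$ of them affect the loss.

Give each node $v$ of the tree of Section 3.4 a tensor $G_v$ with entries $\pm1$. It has one index in $\{1,\dots,N\}$ for each incident edge, and the root has a further index in $\{1,\dots,r'\}$. A node with $d$ children thus has $d+1$ indices. Call its tensor *good* if its norm as a multilinear form is at most $5^{d+1}\sqrt N$. Under the law $P_0$, the tensors are independent and each is uniform among good tensors. The input $X_s$ of stage $s$ is the list of its tensors.

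These tensors define a pipeline. The activation $h_s$ consists of $k_s$ blocks of length $N$, padded with zeros. Each node applies $G_v/(5^{d+1}\sqrt N)$ to the blocks of its children. Stage 0 also divides by $\sqrt k$. The loss is the inner product of the root's output with $w$, where $\|w\|\le1$.

Distinct nodes read disjoint blocks, so each stage maps the unit ball into the unit ball and Assumption 1 holds. Let $\Phi\in\mathbb R^{r'}$ be the contraction of all the $G_v$ along the tree. Then

$$\nabla_w\ell=\frac{\Psi}{A\sqrt N},\qquad \Psi=\frac{\Phi}{N^{\kappa/2}},\qquad A=5^{2\kappa+1}k^{k/2}\le C^\kappa . \tag{4}$$

In particular, $\|\Psi\|\le A\sqrt N$.

### B.2 Supporting lemmas

**Lemma 3 (Good tensors).** *At least half of all sign tensors are good. Under $P_0$, the entries of each tensor are centred and uncorrelated. Consequently $\mathbb E\Psi=0$ and $\mathbb E\Psi\Psi^\top=I$.*

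*Proof.* Choose a $\frac12$-net of size at most $5^N$ in each of the $d+1$ unit spheres. The norm of a form is at most $2^{d+1}$ times its largest absolute value on these nets. By Hoeffding's inequality, that value exceeds $\sqrt{6(d+1)N}$ with probability at most $2(5e^{-3})^{(d+1)N}\le\frac12$. Finally, $2^{d+1}\sqrt{6(d+1)}\le5^{d+1}$.

Negating a slice preserves goodness. For any two distinct entries, some slice contains exactly one of them. The entries are therefore centred and uncorrelated. Expanding the contraction gives $\mathbb E\Phi=0$ and $\mathbb E\Phi\Phi^\top=N^\kappa I$. ∎

**Lemma 4 (Dense sets).** *Let $f$ be a polynomial of degree at most $j\ge1$ on a Boolean cube, with $\mathbb Ef^2=1$. If a subset $\mathcal A$ has density $\alpha\ge e^{-4B}$, then $\mathbb E(f^2\mid\mathcal A)\le(40B)^j$.*

*Proof.* Hypercontractivity [20, Theorem 9.21] states that $\|f\|_p\le(p-1)^{j/2}$ for $p\ge2$. Hence

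$$\mathbb E(f^2\mid\mathcal A)\le\mathbb E(|f|^p\mid\mathcal A)^{2/p}\le\alpha^{-2/p}(p-1)^j .$$

With $p=2+\ln(1/\alpha)$, the right side is at most $e^2(1+4B)^j\le(40B)^j$. ∎

### B.3 Main estimate

**Proposition 1.** *Let $\Pi$ be the transcript, including all coins, of any $B$-bit protocol under $P_0$. Put $\bar\Psi=\mathbb E(\Psi\mid\Pi,X_Y)$. Then for every unit vector $a$,*

$$\mathbb E\langle a,\bar\Psi\rangle^2\le\eta:=C^\kappa\Big(\frac BH\Big)^\kappa\log^2H .$$

Lemma 4 alone would give one factor of $B$ for each of the $\kappa+1$ nodes. The proposition has one for each of the $\kappa$ edges. The proof below saves the extra factor.

### B.4 Proof of Proposition 1

Fix the coins. For $s<Y$, let $U_s$ be the tensor product of the $n_s=k_{s+1}$ tensors of stage $s$. Let $U_Y$ be the root tensor contracted with $a$, and put $n_Y=1$. Then $\sum_sn_s=\kappa+1$.

The entries of $U_s$ are polynomials of degree $n_s$, orthonormal on the full cube of sign tensors of that stage. Under $P_0$ they have mean zero and identity covariance, by Lemma 3.

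View $U_s$ as a matrix from the indices on its input edges to those on its output edges. Then

$$\langle a,\Phi\rangle=U_YU_{Y-1}\cdots U_0 .$$

We use the Frobenius norm, which is submultiplicative. Counting entries gives $\sup\|U_s\|\le H^\kappa$ and $\prod_s\sup\|U_s\|^2\le H^{3\kappa}$.

Given any prefix of a transcript, the inputs $X_s$ remain independent, and each is uniform on some set $\mathcal A_s$. Let $\mu_s$ and $\Sigma_s$ be the conditional mean and covariance of $U_s$. They change only when stage $s$ writes. Set

$$M_s=(40B)^{n_s},\qquad M=\prod_sM_s=(40B)^{\kappa+1},$$

$$b=\lceil\log(2H^\kappa+1)\rceil,\qquad J=\lceil\log H\rceil,\qquad q=\Big\lfloor\frac B{bJ}\Big\rfloor,\qquad \Lambda_s=\frac{4M_s}{q}.$$

Our range of $B$ ensures $q\ge B/(16\kappa\log^2H)\ge1$. Also $\Lambda_s\ge1$.

**Part 1: extra messages that keep covariances small.** Extend the protocol as follows. After each original bit written by stage $s$, and for as long as $\|\Sigma_s\|_{\rm op}>\Lambda_s$, that stage *announces* the integer nearest to $\langle u,U_s\rangle$. Here $u$ is a top unit eigenvector of $\Sigma_s$, chosen from the board by a fixed rule. An announcement takes $b$ bits.

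A stage that has made $qJ$ announcements is *exhausted* and makes no more. The original protocol runs to its end in all cases. Each stage now writes at most $2B$ bits. By Jensen's inequality, it suffices to prove the bound for the extended transcript.

After an announcement, $\langle u,U_s\rangle$ has conditional variance at most $\frac14$. By the law of total variance, the resulting change in $\mu_s$ satisfies

$$\mathbb E\big(\|\Delta\mu_s\|^2\mid\text{past}\big)\ge\Lambda_s-\tfrac14\ge\Lambda_s/2 . \tag{5}$$

**Part 2: the final sets are dense.** Let $\alpha_s$ be the density of the final set $\mathcal A_s$ in its cube. Fix the inputs of the other stages. The possible final sets then partition the support of $X_s$ into at most $2^{2B}$ cells. That support has density at least $2^{-k}\ge2^{-B}$, so $\mathbb E(1/\alpha_s)\le2^{3B}$.

Call a run *regular* if $\alpha_s\ge e^{-4B}$ for all $s$. By Markov's inequality, a run is irregular with probability at most $(Y+1)e^{-B}\le H^{-5\kappa}$. Irregular runs therefore contribute at most $H^{-2}$ to the expectation of any quantity bounded by $H^{3\kappa}$.

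At the end of a regular run, Lemma 4 gives, for every unit $u$,

$$\mathbb E\big(\langle u,U_s\rangle^2\mid\mathcal A_s\big)\le M_s,\qquad\text{and hence}\qquad\|\mu_s\|^2\le M_s. \tag{6}$$

**Part 3: exhaustion is rare.** Fix $s$. Let $E_j$ be the event that stage $s$ makes at least $jq$ announcements, and let $p_j$ be its probability.

The process $\mu_s$ is a martingale. Sum its squared increments after announcement number $(j-1)q$. By (5) and Part 2,

$$\frac{q\Lambda_s}{2}\,p_j\le\mathbb E\big(\|\mu_s^{\rm end}\|^2\,\mathbf 1_{E_{j-1}}\big)\le M_s\,p_{j-1}+H^{-2}.$$

Since $q\Lambda_s/2=2M_s$, this gives $p_j\le\frac12p_{j-1}+\frac12H^{-2}$. Stage $s$ is therefore exhausted with probability

$$p_J\le2^{-J}+H^{-2}\le2/H. \tag{7}$$

**Part 4: a potential that a stage cannot raise through its own term.** Let

$$Z=\mu_Y\mu_{Y-1}\cdots\mu_0,\qquad D_s=\frac{\partial Z}{\partial\mu_s},\qquad V_s=\langle D_s,\Sigma_sD_s\rangle,\qquad W=Z^2+\sum_sV_s .$$

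Then $Z=\langle D_s,\mu_s\rangle$ for every $s$, and $\|D_s\|\le\prod_{j\ne s}\|\mu_j\|$. Only one mean changes at a time, so $Z$ and all the $D_s$ are martingales. They start at zero.

Let $\tau$ be the first time at which a stage is exhausted, or the end of the run if none is. Consider a message written by stage $j$ at or before time $\tau$, and take expectations given the past.

The matrix $D_j$ does not change. The law of total variance gives

$$\mathbb E\,\Delta(Z^2)=\mathbb E\langle D_j,\Delta\mu_j\rangle^2=-\,\mathbb E\,\Delta V_j ,$$

so these two changes cancel.

For $s\ne j$, the covariance $\Sigma_s$ does not change. Moreover $\Sigma_s\preceq\Lambda_sI$, because stage $s$ has either not yet written or has finished its latest announcements. Thus

$$\mathbb E\,\Delta V_s=\mathbb E\langle\Delta D_s,\Sigma_s\Delta D_s\rangle\le\Lambda_s\,\mathbb E\,\Delta\big(\|D_s\|^2\big).$$

It follows that $W-\sum_s\Lambda_s\|D_s\|^2$, stopped at $\tau$, is a supermartingale starting at zero. Each $\|D_s\|^2$ is a submartingale. Using Part 2, we obtain

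$$\mathbb EW_\tau\le\sum_s\Lambda_s\,\mathbb E\|D_s^{\rm end}\|^2\le\sum_s\Lambda_s\Big(\frac M{M_s}+H^{-2}\Big)\le\frac{8(Y+1)M}{q}. \tag{8}$$

**Part 5: conclusion.** Given the extended transcript and $X_Y$, the conditional mean of $\langle a,\Phi\rangle$ is $\langle D_Y,U_Y\rangle$. Given the transcript alone, this variable has second moment $Z^2+V_Y$, evaluated at the end of the run.

If no stage is exhausted, that quantity is at most $W_\tau$. On any regular run it is at most $M$, by (6). It never exceeds $H^{3\kappa}$. Combining (7) and (8),

$$\mathbb E\langle D_Y,U_Y\rangle^2\le\frac{8(Y+1)M}{q}+\frac{2(Y+1)M}{H}+H^{-2}\le\frac{11(Y+1)M}{q}.$$

Since $Y\le\kappa$, the right side is $O\big(\kappa^2(40B)^\kappa\log^2H\big)$. Dividing by $N^\kappa\ge(H/2k)^\kappa$ proves the proposition. ∎

### B.5 Proof of Theorem 2

Draw the pipeline from $P_0$. The last stage produces the whole output $\hat g$, which is therefore a function of $(\Pi,X_Y)$. We keep only its first $r'$ coordinates. By unbiasedness, (4), Lemma 3 and Proposition 1,

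$$\frac{r'}{A\sqrt N}=\mathbb E\langle\hat g,\Psi\rangle=\mathbb E\langle\hat g,\bar\Psi\rangle\le\sqrt{\mathbb E\|\hat g\|^2}\,\sqrt{r'\eta}.$$

Some pipeline in the support thus has $\mathbb E\|\hat g\|^2\ge r'/(A^2N\eta)$. The theorem follows from $r'/N\ge\min(r,H)/H$. ∎

### B.6 Proof of Theorem 3

**Part 1: the token distributions.** Let $\nu$ be uniform in $\{\pm1\}^{r'}$, and put $\beta=4A\varepsilon\sqrt{N/r'}$. Given $\nu$, draw the tensors of each token independently from

$$P_\nu=\big(1+\beta\langle\nu,\Psi\rangle\big)\,P_0 .$$

This is a probability law, because $\Psi$ is centred and $|\beta\langle\nu,\Psi\rangle|\le4A^2N\varepsilon\le1$ in our range of $\varepsilon$. By Lemma 3 the objective is

$$F_\nu(w)=\frac{4\varepsilon\,\langle w,\nu\rangle}{\sqrt{r'}},$$

and its minimum on the unit ball is $-4\varepsilon$.

**Part 2: information per token.** Given the past, the protocol for a compressed token is fixed. The observation $(\Pi,X_Y)$ then has density $1+\beta\langle\nu,\bar\Psi\rangle$ relative to its law under $P_0$.

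Relative entropy is at most the $\chi^2$ divergence. By Proposition 1, this token contributes at most $\beta^2r'\eta$ nats. By Lemma 3, an anchor token contributes at most $\beta^2r'$. Writing $O$ for all the observations, the chain rule gives

$$I(\nu;O)\le\beta^2r'(n\eta+m).$$

**Part 3: the excess loss.** Pinsker's inequality and the independence of the coordinates of $\nu$ give

$$\mathbb E\big\|\mathbb E(\nu\mid O)\big\|^2\le2\sum_jI(\nu_j;O)\le2I(\nu;O).$$

Since $\hat w$ is determined by $O$ and $\|\hat w\|\le1$,

$$\mathbb EF_\nu(\hat w)\ge-4\varepsilon\sqrt{2\beta^2(n\eta+m)} .$$

If $\beta^2(n\eta+m)\le\frac18$, the expected excess loss is at least $2\varepsilon$ for some $\nu$. A successful learner therefore has

$$n\eta+m>\frac{r'}{128A^2N\varepsilon^2}.$$

Substituting $\eta$, $A\le C^\kappa$ and $r'/N\ge\min(r,H)/H$ proves the theorem. ∎
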